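# The Exact Convergence Threshold of the Semismooth Newton Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The semismooth Newton method with unit steps for the absolute value equation $Ax-|x|=b$ is well defined when $\sigma_{\min}(A)>1$, and it is known to converge globally when $\sigma_{\min}(A)>3$. We prove that the exact threshold, over all dimensions, is
$$\sigma_*=\frac{4+\sqrt{16-\pi^2}}{\pi}=2.0613\ldots$$
If $\sigma_{\min}(A)\ge\sigma_*$, the method reaches the solution in finitely many steps from every starting point. If $\sigma_{\min}(A)\ge\sigma$ for a fixed $\sigma>\sigma_*$, the worst-case number of steps is $\Theta(n)$, and we determine the exact dimension-free convergence factor. For each fixed $\sigma\in(1,\sigma_*)$, the method can cycle on symmetric matrices with $\sigma_{\min}(A)\ge\sigma$, and deciding whether it terminates is PSPACE-complete. For the primal-dual active set method on strictly convex quadratic programs with nonnegativity constraints, the same transition occurs at condition number $(4+\pi)/(4-\pi)$.

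**Keywords** Absolute value equation · Semismooth Newton method · Primal-dual active set method · Global and finite convergence · PSPACE-completeness

## 1 Introduction

This paper concerns the absolute value equation (AVE)
$$Ax-|x|=b,\tag{1}$$
with data $A\in R^{n\times n}$ and $b\in R^n$. We assume that the smallest singular value $\sigma_{\min}(A)$ exceeds 1, so that (1) has a unique solution $x^*$. The semismooth, or generalized, Newton method of Mangasarian [1] is
$$(A-D_k)x^{k+1}=b,\qquad k=0,1,\ldots,\tag{2}$$
where $D_k$ is a diagonal matrix with entries in $[-1,1]$ such that $D_kx^k=|x^k|$. The usual choice is $D_k=\mathrm{diag}(\mathrm{sign}(x^k))$. We say that the method *terminates* if $x^k=x^*$ for some $k$.

The iterates are well defined and bounded, but the convergence theorem of [1] requires $\sigma_{\min}(A)>4$. Zhang and Wei [2] drew attention to this gap. They obtained global and finite convergence for every regular interval matrix $[A-I,A+I]$ by adding smoothing steps and a line search. In their experiments, however, the smoothing steps were rarely used. This raises the question of exactly when such safeguards are needed.

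In [3, 4], the sufficient condition is weakened to $\sigma_{\min}(A)>3$; see also the survey [5]. Reference [3] gives cycles with $\sigma_{\min}(A)$ slightly below 2. In the maximum norm, the condition $\|A^{-1}\|_\infty<1/2$ does imply termination [3, 6], which makes 2 a natural guess for the Euclidean threshold. Further termination results use sign conditions on $A$ [7].

For the linear complementarity problem (LCP), iteration (2) becomes the primal-dual active set method [8], also called the Newton-min method. It can cycle for P-matrices [9] and for symmetric positive definite matrices [10]. It converges when a symmetric positive definite matrix is close enough to the identity [11]. For such matrices, the condition $\sigma_{\min}(A)>3$ corresponds to a condition number below 4.

We determine the threshold and the behavior of the method on both sides of it. For $t\ge1$, let
$$\varphi(t)=\frac1{2\pi}\int_0^{2\pi}|1-te^{\mathrm i\omega}|\,d\omega,\qquad s(t)=\varphi(t)+\sqrt{\varphi(t)^2-1}.\tag{3}$$
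Both functions are continuous, strictly increasing and unbounded, and $s+1/s=2\varphi$. Since $\varphi(1)=4/\pi$, we have $s(1)=\sigma_*$. For $\sigma>\sigma_*$, let $\tau(\sigma)>1$ be the solution of $s(\tau)=\sigma$. On the class of all AVEs with $\sigma_{\min}(A)\ge\sigma$, we prove the following.

(i) If $\sigma\ge\sigma_*$, the method always terminates.

(ii) If $\sigma>\sigma_*$, the worst-case number of steps is $\Theta(n)$, with constants depending only on $\sigma$. The exact worst-case R-linear convergence factor over all dimensions is $1/\tau(\sigma)$.

(iii) If $1<\sigma<\sigma_*$, the method can cycle, it can terminate only after $2^{n^{1/3}}$ or more steps, and deciding termination is PSPACE-complete.

All the negative results hold for symmetric $A$.

The Euclidean estimates in [1, 3, 4] contract a norm in each step. We work instead with an energy of the whole trajectory. This follows the multiplier method of control theory [12], whose exponentially weighted form was applied to first-order algorithms in [13]. The multiplier needed here is a weighted square root of the discrete Laplacian in the iteration counter, and our main step is a sharp inequality for its quadratic form. PSPACE-completeness results of a similar kind are known for the simplex method [14].

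In Sect. 2, we prove the energy inequality and the convergence theorem. Sect. 3 constructs the matching worst-case problems, and Sect. 4 transfers the results to the LCP.

Our notation is as follows. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $I$ is the identity matrix, $e_l$ is a coordinate vector, and $\mathrm i$ is the imaginary unit. Absolute values and inequalities between vectors are componentwise.

## 2 Convergence of the Semismooth Newton Method

We use the fixed-point form
$$x=B|x|+g,\qquad \|B\|\le1/\sigma<1,\tag{4}$$
and the corresponding iteration
$$x^{k+1}=BD_kx^{k+1}+g.\tag{5}$$
For $B=A^{-1}$ and $g=A^{-1}b$, these are (1) and (2). We allow $B$ to be singular, which is needed in Sect. 4. The contraction principle gives a unique solution $x^*$ of (4). Put $D_*=\mathrm{diag}(\mathrm{sign}(x^*))$.

The first lemma is a quantitative form of the sign match property in Lemma 2.1 of [2].

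**Lemma 2.1** *The iterates* (5) *satisfy*
$$\|x^{k+1}-x^*\|\le\frac2{\sigma-1}\Big(\sum_{i:\ |x_i^*|\le\|x^k-x^*\|}(x_i^*)^2\Big)^{1/2}.$$

*Proof* Subtracting (4) from (5) gives
$$(I-BD_k)(x^{k+1}-x^*)=B(D_k-D_*)x^*.$$
The $i$th component of $(D_k-D_*)x^*$ has modulus at most $2|x_i^*|$, and it vanishes if $|x_i^*|>\|x^k-x^*\|$. Finally, $\|(I-BD_k)^{-1}B\|\le1/(\sigma-1)$. □

Fix $t\ge1$, abbreviate $\varphi=\varphi(t)$ and $s=s(t)$, and write
$$|1-te^{\mathrm i\omega}|=\sum_{d\in Z}m_de^{\mathrm id\omega},\qquad m_0=\varphi,\qquad m_d=m_{-d}=-\kappa_d\quad(d\ge1).$$

**Lemma 2.2** *All $\kappa_d$ are positive, and*
$$\sum_{d\in Z}m_dt^d=0,\tag{6}$$
*with absolute convergence. Moreover, with $\theta=1/(6t)$,*
$$s\kappa_1\ge t-\theta,\qquad s\kappa_2\ge\theta t,\qquad \varphi\theta\le2\kappa_1,\qquad s^2\le8t^2.\tag{7}$$

*Proof* Let $f(z)=\sqrt{1-z}=1-\sum_{j\ge1}\beta_jz^j$. The $\beta_j$ are positive and strictly decreasing, with $\beta_1=1/2$ and $\sum_j\beta_j=1$. On the unit circle,
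$$|1-tz|=t\,f(z/t)\,f(1/(tz)).$$
The Laurent series on the right converges absolutely for $1/t\le|z|\le t$. Setting $z=t$ gives (6). Comparing coefficients gives
$$\varphi=t\Big(1+\sum_{j\ge1}\beta_j^2t^{-2j}\Big),\qquad \kappa_d=t^{1-d}\Big(\beta_d-\sum_{j\ge1}\beta_j\beta_{j+d}t^{-2j}\Big)>0.\tag{8}$$

At $t=1$, the Fourier series of $2|\sin(\omega/2)|$ yields $\varphi=4/\pi$ and $\kappa_d=4/(\pi(4d^2-1))$. Comparing (8) with its value at $t=1$, and using $\pi<3.2$, we obtain for all $t\ge1$
$$\kappa_1\ge\frac12-\frac1{t^2}\Big(\frac12-\frac4{3\pi}\Big)\ge\frac12-\frac1{12t^2},\qquad t\kappa_2\ge\frac4{15\pi}\ge\frac1{12},$$
and
$$t+\frac1{4t}\le\varphi\le\frac{4t}\pi.$$
Since $s+1/s=2\varphi$, the last line implies $2t\le s\le8t/\pi$. The four inequalities in (7) follow. □

Call a two-sided real sequence *admissible* if it equals one constant outside a finite set of indices. Its *energy* is
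$$E(u)=\sum_{k<l}\kappa_{l-k}\,t^{k+l}(u_k-u_l)^2.\tag{9}$$
The energy is finite and is unchanged by adding a constant to $u$. Its square root is a seminorm. If $u$ has finite support, then (6) gives
$$E(u)=\sum_{k,l}m_{k-l}t^{k+l}u_ku_l=\frac1{2\pi}\int_0^{2\pi}|1-te^{\mathrm i\omega}|\,|\hat u(\omega)|^2d\omega,\tag{10}$$
where $\hat u(\omega)=\sum_kt^ku_ke^{\mathrm ik\omega}$.

The transform of $(u_k-u_{k-1})$ is $(1-te^{\mathrm i\omega})\hat u$. Hence Parseval's identity and the Cauchy–Schwarz inequality show that, for admissible $u$ and finitely supported $p$,
$$\sum_kt^{2k}p_k(u_k-u_{k-1})\le E(u)^{1/2}E(p)^{1/2}.\tag{11}$$

A Newton step multiplies each component by its sign from the previous step. The next proposition bounds the energy that this delay can create.

**Proposition 2.1** *Let $(x_k)$ be admissible, and let $d_k\in[-1,1]$ satisfy $d_kx_k=|x_k|$. Put $y_k=d_{k-1}x_k$ and $c_k=|x_k|-y_k\ge0$. Then*
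$$s^2E(x)-E(y)\ \ge\ 4\sum_{l\ge k+3}\kappa_{l-k}\,t^{k+l}c_kc_l\ \ge\ 0.\tag{12}$$

*Proof* The sequence $y$ is admissible, and $c$ has finite support.

We may assume that every $d_k$ is $\pm1$. Indeed, other values occur only where $x_k=0$, and only finitely many of them affect $y$. Replace these by independent random signs with the same means. By convexity, the expected value of $E(y)$ is at least its original value. By independence, the expected value of each $c_kc_l$ with $k\ne l$ is unchanged.

Let $J=\{k:d_k\ne d_{k-1}\}$, and put
$$\Delta=s^2-1,\qquad a_k=t^k|x_k|,\qquad C_k=t^kc_k,\qquad V_k=a_k+C_k/\Delta.$$
Then $C_k=2a_k$ for $k\in J$, and $C_k=0$ otherwise. From (9),
$$E(x)-E(|x|)=4\sum_{k<l,\ d_k\ne d_l}\kappa_{l-k}a_ka_l.\tag{13}$$
Since $y=|x|-c$, completing the square gives
$$s^2E(|x|)-E(y)=\Delta\,E(|x|+c/\Delta)-\frac{s^2}\Delta E(c).\tag{14}$$

We estimate the first term on the right of (14) by means of (11). Define $R_{k-1}=\theta C_k$ if $k\in J$ and $k-1\notin J$, and let all other entries of $R$ be zero. Let $p$ be given by
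$$t^kp_k=s(C_k+R_k).$$
The sequences $C$ and $R$ are nonnegative and have disjoint supports, and $m_d<0$ for $d\ne0$. Thus (10) and (7) give
$$s^{-2}E(p)\le E(c)+\sum_kR_{k-1}(\varphi R_{k-1}-2\kappa_1C_k)\le E(c).$$
By (11) and the arithmetic-geometric mean inequality,
$$\Delta\,E(|x|+c/\Delta)\ge2s\sum_k(C_k+R_k)(V_k-tV_{k-1})-\frac{s^2}\Delta E(c).$$
Combining this with (13) and (14), and expanding $E(c)$ by (10), we obtain
$$\begin{aligned}\frac{s^2E(x)-E(y)}{2s}\ \ge\ {}&2s\sum_{k<l,\ d_k\ne d_l}\kappa_{l-k}a_ka_l+\sum_k(C_k+R_k)(V_k-tV_{k-1})\\&-\frac{s\varphi}\Delta\sum_kC_k^2+\frac{2s}\Delta\sum_{k<l}\kappa_{l-k}C_kC_l.\end{aligned}\tag{15}$$

Since $2s\varphi=\Delta+2$,
$$C_kV_k=\Big(\frac12+\frac1\Delta\Big)C_k^2=\frac{s\varphi}\Delta C_k^2.$$
So these terms cancel the third sum. What remains of the second sum is
$$\sum_{k\in J}\big[-tC_kV_{k-1}+R_{k-1}(V_{k-1}-tV_{k-2})\big].$$
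We combine the $k$th bracket with terms of the first and fourth sums whose larger index is $k$. In this way no term is used twice.

*Case 1: $k-1\in J$.*Here $R_{k-1}=0$ and $a_{k-1}=C_{k-1}/2$. The pair $(k-1,k)$ occurs in the first and fourth sums. These two terms and the bracket add up to
$$C_{k-1}C_k\Big[\frac{s\kappa_1-t}2+\frac{2s\kappa_1-t}\Delta\Big].$$
By (7), the factor in square brackets is at least
$$-\frac1{12t}+\frac{2t/3}{8t^2}=0.$$

*Case 2: $k-1\notin J$.*
Here $C_{k-1}=0$, $R_{k-1}=\theta C_k$, and $d_{k-2}=d_{k-1}\ne d_k$. Take the pairs $(k-1,k)$ and $(k-2,k)$ from the first sum, and the pair $(k-2,k)$ from the fourth. Together with the bracket, they give
$$C_k\Big[(s\kappa_1-t+\theta)a_{k-1}+(s\kappa_2-\theta t)a_{k-2}+\frac{2s\kappa_2-\theta t}\Delta C_{k-2}\Big].$$
This is nonnegative by (7).

All unused terms of (15) are nonnegative. They include the terms of the fourth sum with $l\ge k+3$. Since $s^2/\Delta>1$, inequality (12) follows. □

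**Theorem 2.1** *Consider* (4) *and* (5)*, with an arbitrary starting point and arbitrary permitted choices of $D_k$. This includes iteration* (2) *when $\sigma_{\min}(A)\ge\sigma$.*

(i) *If $\sigma\ge\sigma_*$, the method terminates.*

(ii) *If $\sigma>\sigma_*$ and $1<t<\tau(\sigma)$, then for every $k\ge0$,*
$$\|x^k-x^*\|\le\Gamma t^{-k}\|x^0-x^*\|,\qquad \Gamma=\frac{\sigma+1}{\sigma-s(t)}\sqrt{\frac{\varphi(t)}{t-1}}.\tag{16}$$

(iii) *Under the assumptions of* (ii)*, the number of steps needed to reach $x^*$ is at most*
$$1+n+\frac{4\Gamma^2n}{1-t^{-2}}.$$

*Proof* For vector sequences, define $E$ by summing over the components. Equivalently, use squared Euclidean distances in (9).

Fix $N$. Put $(\bar x^k,\bar D_k)=(x^k,D_k)$ for $0\le k\le N$, and $(\bar x^k,\bar D_k)=(x^*,D_*)$ for all other integers $k$. Let $\bar y^k=\bar D_{k-1}\bar x^k$. Then
$$\bar x^k=B\bar y^k+g+r^k,$$
where $r^k=0$ except for
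$$r^0=(I-BD_*)(x^0-x^*),\qquad r^{N+1}=B(D_*-D_N)x^*.$$
Consequently,
$$E(\bar x)^{1/2}\le\sigma^{-1}E(\bar y)^{1/2}+E(r)^{1/2}.\tag{17}$$

(i) Take $t=1$. By Lemma 2.1, the iterates are bounded. Hence (10) gives $E(\bar y)=O(N)$ and $E(r)=O(1)$. Since $\sigma\ge\sigma_*$, it follows from (17) that
$$\sigma_*^2E(\bar x)-E(\bar y)\le O(\sqrt N).\tag{18}$$

Suppose that the method does not terminate. By Lemma 2.1, $x^*\ne0$, and $\|x^k-x^*\|$ is never smaller than the least nonzero $|x_i^*|$. For $k\ge1$, let $c^k=|x^k|-D_{k-1}x^k\ge0$. The identity
$$x^k-x^*=B(|x^k|-|x^*|-c^k)$$
implies $\|c^k\|\ge(\sigma-1)\|x^k-x^*\|$. Thus there is $\delta>0$ such that every $c^k$ has a component of size at least $\delta$.

Among the $n+1$ vectors $c^k,c^{k+3},\ldots,c^{k+3n}$, two have such a component in the same position. Divide $\{1,\ldots,N\}$ into windows of length $3n+1$, and apply Proposition 2.1 to every component of $\bar x$. We get
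$$\sigma_*^2E(\bar x)-E(\bar y)\ge4\delta^2\Big\lfloor\frac N{3n+1}\Big\rfloor\min_{3\le d\le3n}\kappa_d.$$
For large $N$, this contradicts (18).

(ii) By (i), we may choose $N$ with $x^N=x^*$. Then $r^{N+1}=0$ and $\bar x^k=x^k$ for all $k\ge0$. Moreover,
$$E(r)^{1/2}\le\varphi(t)^{1/2}(1+1/\sigma)\|x^0-x^*\|.$$
Proposition 2.1 gives $E(\bar y)^{1/2}\le s(t)E(\bar x)^{1/2}$, and $s(t)<\sigma$. Hence (17) yields
$$E(\bar x)^{1/2}\le\frac{\sigma+1}{\sigma-s(t)}\,\varphi(t)^{1/2}\|x^0-x^*\|.$$
On the other hand, $|1-te^{\mathrm i\omega}|\ge t-1$, so (10) gives
$$E(\bar x)\ge(t-1)\sum_{k\ge0}t^{2k}\|x^k-x^*\|^2.$$
This proves (16).

(iii) Let $\varepsilon_k=\max_{j\ge k}t^{j-k}\|x^j-x^*\|$. Applying (16) from the starting point $x^k$, we have
$$\|x^k-x^*\|\le\varepsilon_k\le\Gamma\|x^k-x^*\|,\qquad \varepsilon_{k+1}\le\varepsilon_k/t.$$
Since $\sigma>2$, Lemma 2.1 gives
$$\varepsilon_{k+1}^2\le4\Gamma^2\sum_{i:\ |x_i^*|\le\varepsilon_k}(x_i^*)^2.$$

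We count the indices $k$ with $\varepsilon_{k+1}>0$. For at most $n$ of them, the interval $(\varepsilon_{k+1},\varepsilon_k]$ contains some $|x_i^*|$. Each of the others satisfies
$$1\le4\Gamma^2\sum_{i:\ |x_i^*|\le\varepsilon_{k+1}}\Big(\frac{x_i^*}{\varepsilon_{k+1}}\Big)^2.$$
For fixed $i$, the nonzero terms of this sum are at most 1 and grow by a factor of at least $t^2$ as $k$ increases. Their total over $k$ is therefore at most $1/(1-t^{-2})$. Summing over $k$ proves the bound. □

*Remark 2.1* The bound 3 cannot be improved by using only the Lipschitz continuity of $|\cdot|$. Consider the 1-Lipschitz function $h(x)=2\max\{-1,\min\{x,1\}\}-x$, which corresponds to two-sided bounds. For every $1<\sigma<3$, Newton's method for the scalar equation $-\sigma x-h(x)=0$ alternates between $\pm2/(\sigma-1)$.

## 3 Worst-Case Problems

We now show that Theorem 2.1 is sharp. No iterate constructed in this section has a zero component, so $D_k$ is uniquely determined. For a parameter $\sigma>1$, we always write
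$$\mu=\tfrac12(\sigma+1/\sigma)>1.$$

**Lemma 3.1** *Suppose that $\|K\|\le1$, that $I-\sigma K$ is nonsingular, and that $x^*>0$. Let*
$$A=I+(\sigma^2-1)(I-\sigma K)^{-1},\qquad b=(A-I)x^*.\tag{19}$$
*Then $\sigma_{\min}(A)\ge\sigma$, and $x^*$ solves* (1).

*Suppose further that $x^k$ is negative on a set $S$ and positive elsewhere. Let $\eta$ be supported on $S$ and satisfy $\mu\eta_i-(K\eta)_i=x_i^*$ for $i\in S$. Then*
$$x^{k+1}=x^*+(K-\sigma^{-1}I)\eta.\tag{20}$$
*In particular, $x_i^{k+1}=\frac12(\sigma-\sigma^{-1})\eta_i$ for $i\in S$.*

*Proof* We have $A(I-\sigma K)=\sigma(\sigma I-K)$ and
$$\|(\sigma I-K)u\|^2-\|(I-\sigma K)u\|^2=(\sigma^2-1)(\|u\|^2-\|Ku\|^2)\ge0.$$
This proves the singular value bound. The positive vector $x^*$ solves (1) by the choice of $b$.

Let $x$ be the right-hand side of (20). By the definition of $\eta$, its components on $S$ are as stated. Thus
$$(A-I)(x-x^*)=-(\sigma-\sigma^{-1})\eta=(D_k-I)x,$$
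which says that $(A-D_k)x=b$. □

**Lemma 3.2** *The symmetric matrix*
$$\tilde A=\frac12\begin{pmatrix}A+A^T&A^T-A\\A-A^T&-A-A^T\end{pmatrix}$$
*satisfies $\sigma_{\min}(\tilde A)=\sigma_{\min}(A)$. The AVE with data $\tilde A$ and $(b,b)$ has the solution $(x^*,-x^*)$. If $\{x^k\}$ is generated by* (2)*, then $\{(x^k,-x^k)\}$ is a Newton sequence for this AVE.*

*Proof* We have $\tilde A(u,-u)=(Au,Au)$ and $\tilde A(u,u)=(A^Tu,-A^Tu)$. Thus $\tilde A$ exchanges two orthogonal subspaces and acts on them as $A$ and $A^T$. The assertions follow, with $\mathrm{diag}(D_k,-D_k)$ in place of $D_k$. □

The first example gives cycles for every $\sigma\in(1,\sigma_*)$. As in the cyclic example of [3], one negative sign travels around the coordinates.

*Example 3.1* Let $n\ge3$ and $x^*=(1,\ldots,1)^T$. Let $K=(P_{i-l})_{i,l}$ be the circulant matrix with
$$P_j=\frac1n\cot\frac{(1-2j)\pi}{2n}=\frac1n\sum_{r=1}^{n-1}\big(-\mathrm ie^{\mathrm i\pi r/n}\big)e^{-2\pi\mathrm ijr/n}.$$
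The eigenvalues of this normal matrix have modulus 0 or 1, so Lemma 3.1 applies for every $\sigma>1$.

For $S=\{l\}$, we have $\eta=e_l/(\mu-P_0)$. Component $l$ of the next iterate is positive. For $1\le j\le n-1$, component $l+j$, taken modulo $n$, has the sign of $\mu-P_0+P_j$. If $2\le j\le n-1$, this sign is positive, because
$$P_0-P_j\le P_0-P_2\le\frac2\pi+\frac2{3\pi}<1.$$
For $j=1$, it is negative exactly when
$$\mu<\frac2n\cot\frac\pi{2n}.\tag{21}$$

Under (21), the method has a cycle of length $n$. The right-hand side tends to $4/\pi$, so every $\sigma\in(1,\sigma_*)$ is covered. Already $n=7$ permits $\sigma=2.004$. Lemma 3.2 gives symmetric examples.

The remaining constructions use a banded version of this example.

**Lemma 3.3** *Let $t\ge1$ and $1<\sigma_0<s(t)$. There exist $\sigma>\sigma_0$, an integer $p\ge1$, and real numbers $P_j$, vanishing for $|j|>p$, such that*
$$\max_\omega\Big|\sum_jP_je^{\mathrm ij\omega}\Big|<1,\qquad \mu-P_0+tP_1<0<\mu-P_0+t^jP_j\quad(j\ne1).\tag{22}$$

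*Proof* Let $G_j$ be the Fourier coefficients of $(1-te^{\mathrm i\omega})/|1-te^{\mathrm i\omega}|$. They are real and tend to zero. Multiplying this function by $1-te^{-\mathrm i\omega}$ shows that $G_j-tG_{j+1}=m_j$. Hence $\gamma_j=t^jG_j$ satisfies
$$\gamma_j-\gamma_{j+1}=t^jm_j.$$
We have $\gamma_j\to0$ as $j\to-\infty$, and by (6) also as $j\to+\infty$. The signs of the $m_j$ therefore give
$$\gamma_j>0\quad(j\le0),\qquad\gamma_1<\gamma_2<\cdots<0,\qquad\gamma_0-\gamma_1=\varphi(t).$$

Choose $\sigma\in(\sigma_0,s(t))$ such that $\gamma_0-\gamma_2<\mu<\varphi(t)$, and set
$$P_j=(1-1/p)\max\{0,1-|j|/p\}\,G_j.$$
Fejér means do not increase the maximum modulus, so the first condition in (22) holds. For $j\ne1$, we have $P_0-t^jP_j\le\gamma_0-\gamma_2<\mu$. Finally, $P_0-tP_1\to\varphi(t)>\mu$ as $p\to\infty$. □

Every finite Toeplitz matrix $(P_{i-l})$ has norm at most the maximum in (22). Also, (22) consists of finitely many distinct strict inequalities. It therefore persists under small changes of $\sigma$, $t$ and $P_{-p},\ldots,P_p$.

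Take such a Toeplitz matrix as $K$, and let $x_i^*=t^{-i}$. For $S=\{l\}$, Lemma 3.1 gives
$$\eta=\frac{t^{-l}e_l}{\mu-P_0},\qquad x_l^{k+1}>0,\qquad x_{l+j}^{k+1}=t^{-l-j}\,\frac{\mu-P_0+t^jP_j}{\mu-P_0}\quad(j\ne0).\tag{23}$$
Thus the negative sign moves from $l$ to $l+1$, or disappears if $l$ is the last index.

**Theorem 3.1** *Let $\sigma_0>\sigma_*$ and $t>\tau(\sigma_0)$. There is an integer $p$ with the following property. For every $N\ge1$, there are an AVE of order $2(N+2p+1)$, with $A$ symmetric and $\sigma_{\min}(A)\ge\sigma_0$, and a point $x^0\ne x^*$ such that*
$$\|x^k-x^*\|=t^{-k}\|x^0-x^*\|,\qquad0\le k\le N.$$

*Proof* Since $s(t)>\sigma_0$, Lemma 3.3 applies. Let $K=(P_{i-l})$ and $x_i^*=t^{-i}$, with indices $0,\ldots,N+2p$. Perturb $\sigma$, if necessary, so that $I-\sigma K$ is nonsingular, and define the AVE by (19).

Let $x^0$ be the iterate produced from $S=\{p\}$. By (23), $x^k$ is produced from $S=\{p+k\}$, and
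$$x^k-x^*=\frac{t^{-p-k}}{\mu-P_0}(K-\sigma^{-1}I)e_{p+k}.$$
For $0\le k\le N$, these columns of $K-\sigma^{-1}I$ contain the entire band, so their norms are equal. They are nonzero because $P_1<0$. Lemma 3.2 completes the proof. □

*Remark 3.1* Fix $\sigma>\sigma_*$. Let $W_k$ be the supremum of $\|x^k-x^*\|/\|x^0-x^*\|$ over all dimensions, all AVEs with $\sigma_{\min}(A)\ge\sigma$, and all Newton sequences with $x^0\ne x^*$. Theorems 2.1 and 3.1 give
$$\lim_{k\to\infty}W_k^{1/k}=1/\tau(\sigma).$$
They also show that the worst-case number of steps is $\Theta(n)$. Both statements remain true when $A$ is required to be symmetric.

Below the threshold, the moving sign can grow in amplitude. This allows very small entries of $K$ to perform logical operations.

**Theorem 3.2** *Fix $\sigma_0\in(1,\sigma_*)$, and use $D_k=\mathrm{diag}(\mathrm{sign}(x^k))$. Consider rational data $A,b,x^0$, with $A$ symmetric and $\sigma_{\min}(A)\ge\sigma_0$.*

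(i) *Deciding whether* (2) *terminates is PSPACE-complete.*

(ii) *For infinitely many $n$, there are such data for which* (2) *terminates and needs at least $2^{n^{1/3}}$ steps.*

*Proof* The sign vector of $x^k$ determines $x^{k+1}$, and there are at most $3^n$ sign vectors. Simulating $3^n+1$ steps therefore decides termination in polynomial space.

For hardness, we use networks with $m$ nodes. Each node is the OR of one or two nodes, or the AND of two distinct nodes. A state is a set of active nodes, and all nodes are updated simultaneously.

We first recall why it is PSPACE-hard to decide whether a given state eventually becomes empty. Given a circuit $\Phi:\{0,1\}^r\to\{0,1\}^r$ and a word $\xi$, it is PSPACE-hard to decide whether the first bit of $\Phi^j(\xi)$ equals 1 for some $j\ge1$. Indeed, $\Phi$ can be the transition map of a space-bounded Turing machine.

Use the standard dual-rail encoding, in which each bit is represented by two nodes and exactly one of them is active. Negation exchanges the two nodes, so only AND and OR gates are needed. Insert one-input OR gates to make the circuit layered. Take the AND of each output node with the node that represents "the first output bit is 0", and identify the resulting layer with the input layer. Started with $\xi$ on that layer, this network becomes empty exactly when some $\Phi^j(\xi)$, $j\ge1$, has first bit 1.

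We next fix constants that depend only on $\sigma_0$. Apply Lemma 3.3 with $t=1$, and perturb the result. We obtain rational $P_j$, a rational $t\in(0,1)$, and a rational $\sigma_1>\sigma_0$ satisfying (22). Let $\mu_1=(\sigma_1+1/\sigma_1)/2$. Fix a nondegenerate rational interval $\Sigma\subset(\sigma_0,\infty)$ around $\sigma_1$ such that, for all $\sigma\in\Sigma$, condition (22) holds and
$$\lambda:=\frac{\mu_1-P_0}{\mu-P_0}\in[0.9,1.1].$$

Given a network, define weights $w_{aa'}$ as follows. The weight is 2 if $a'$ is an input of the OR node $a$, it is $2/3$ if $a'$ is an input of the AND node $a$, and it is 0 otherwise. Then $\|w\|\le\sqrt{8m}$.

Use coordinates $(a,l)$, where $a$ is a node and $0\le l\le L$, with $L>p$. Put $x^*_{(a,l)}=t^{-l}$. Let $K$ have one diagonal block $(P_{i-l})_{0\le i,l\le L}$ for each node, together with the entries
$$K_{(a,0),(a',L)}=-(\mu_1-P_0)\,t^Lw_{aa'}.\tag{24}$$
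The norm of the block diagonal part is bounded by a constant smaller than 1. The entries (24) form a matrix of norm $O(t^L\sqrt m)$. Thus $\|K\|\le1$ for some $L=O(\log m)$.

The polynomial $\det(I-\sigma K)$ in $\sigma$ is nonzero and has degree at most $m(L+1)$. By trying sufficiently many equally spaced points of $\Sigma$, we find a rational $\sigma$ at which it does not vanish. Formula (19) now gives an AVE in polynomial time.

For a state $U$, consider the set of negative components $S=U\times\{l\}$. The principal submatrix of $K$ on $S$ is $P_0I$, so $\eta$ equals $t^{-l}/(\mu-P_0)$ on $S$.

If $l<L$, the entries (24) do not act on $\eta$. By (23), the next set of negative components is $U\times\{l+1\}$.

If $l=L$, all components $(a,l')$ with $l'\ge1$ become positive. Since $P_{-L}=0$, component $(a,0)$ becomes
$$1-\lambda\sum_{a'\in U}w_{aa'}.$$
This number is nonzero. It is negative exactly when $a$ is active in the successor $U'$ of $U$.

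Hence $L+1$ Newton steps take $U\times\{0\}$ to $U'\times\{0\}$. Choose $x^0$ with entries $\pm1$ to represent the initial state. Since $x^*>0$, the method terminates if and only if the state becomes empty. Lemma 3.2 proves (i).

For (ii), let $\Phi$ increment an $r$-bit counter, with the most significant bit first, and start from zero. A layered ripple-carry circuit has $O(r^2)$ nodes, so $n=O(r^2\log r)$. The method terminates after at least $2^{r-1}$ steps, which exceeds $2^{n^{1/3}}$ for large $r$. □

## 4 Linear Complementarity Problems

Consider the LCP
$$w=Mz+q,\qquad z,w\ge0,\qquad z^Tw=0.\tag{25}$$
For symmetric positive definite $M$, these are the optimality conditions for minimizing $\frac12z^TMz+q^Tz$ over $z\ge0$.

The primal-dual active set method [8] starts from any index set $I_0$. It computes $(z^{k+1},w^{k+1})$ from
$$w=Mz+q,\qquad w_i=0\quad(i\in I_k),\qquad z_i=0\quad(i\notin I_k),$$
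and sets $I_{k+1}=\{i:z_i^{k+1}>w_i^{k+1}\}$. Let
$$\chi_*=\frac{4+\pi}{4-\pi}=8.3195\ldots$$

**Theorem 4.1**

(i) *If $\|I-\alpha M\|\le\pi/4$ for some $\alpha>0$, the method solves* (25) *in finitely many steps for every $q$ and $I_0$. If $\|I-\alpha M\|\le\beta$ for a fixed $\beta<\pi/4$, it takes $O(n)$ steps, with a constant depending only on $\beta$. The matrix $M$ need not be symmetric.*

(ii) *If $M$ is symmetric positive definite with spectral condition number at most $\chi_*$, the method always terminates. Under any fixed bound $\chi<\chi_*$ on the condition number, it takes $O(n)$ steps.*

(iii) *For each fixed $\chi>\chi_*$, the method can cycle on symmetric positive definite matrices with condition number at most $\chi$. For rational data in this class, deciding termination is PSPACE-complete.*

*Proof* (i) Suppose that $\|I-\alpha M\|\le1/\mu$, where $\mu=(\sigma+1/\sigma)/2$ and $\sigma\ge\sigma_*$. Then $K=\mu(I-\alpha M)$ has norm at most 1. Multiplying $M$ and $q$ by the same positive number does not change the sets $I_k$. We may therefore assume that
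$$M=\frac{2(\mu I-K)}{\sigma-1/\sigma}.$$

With $x=z-w$ and $y=z+w$, the equation $w=Mz+q$ becomes $x=By+g$. Here $g=-2(I+M)^{-1}q$ and
$$B=(I+M)^{-1}(I-M)=\sigma^{-1}(\sigma K-I)(\sigma I-K)^{-1}.$$
The norm identity in the proof of Lemma 3.1 gives $\|B\|\le1/\sigma$. The conditions imposed by $I_k$ read $y=D_kx$, where $D_k$ has entries 1 on $I_k$ and $-1$ elsewhere. The method is therefore (5), started from any $x^0$ with the signs of $D_0$. Theorem 2.1 applies.

(ii) Take $\alpha=2/(\lambda_{\min}(M)+\lambda_{\max}(M))$. For condition number $\chi$, we have $\|I-\alpha M\|=(\chi-1)/(\chi+1)$. This equals $\pi/4$ at $\chi=\chi_*$.

(iii) The function $((\sigma+1)/(\sigma-1))^2$ equals $\chi_*$ at $\sigma_*$. Choose $\sigma\in(1,\sigma_*)$ at which it is at most $\chi$. For symmetric $A$ with $\sigma_{\min}(A)\ge\sigma$, put
$$M=(A+I)^{-1}(A-I),\qquad q=-(A+I)^{-1}b.$$
Then $M$ is symmetric, and its eigenvalues lie in $[(\sigma-1)/(\sigma+1),(\sigma+1)/(\sigma-1)]$.

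Under the substitution used in (i), the equation $w=Mz+q$ is $Ax-y=b$. Hence the active set method reproduces every sequence (2) that has no zero components. Example 3.1, Lemma 3.2 and Theorem 3.2 give cycling and hardness. Membership in PSPACE follows by simulating $2^n+1$ steps. □

## 5 Conclusions

Among lower bounds on $\sigma_{\min}(A)$ that do not depend on the dimension, $\sigma_{\min}(A)\ge\sigma_*$ is the weakest that guarantees termination of the semismooth Newton method with unit steps. Any fixed larger bound gives a linear number of steps and an exactly known convergence factor. Any smaller bound admits cycles and PSPACE-complete behavior, so a safeguard such as that of [2] is needed to guarantee convergence. For nonnegativity-constrained strictly convex quadratic programs, the corresponding condition number is $(4+\pi)/(4-\pi)$.

At the threshold itself we prove termination, but no polynomial bound on the number of steps. The question raised in [2] about Newton steps with a line search is not treated here.
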